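# Reaching Goals Takes One Policy's Worth of Memory: The Sample–Memory Trade-off in the Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-policy identification in the Stochastic Shortest Path (SSP) problem when the returned policy may use $m$ bits of memory while it runs. Chen et al. (2023) proved an exponential lower bound for stationary outputs, and obtained an upper bound only by assuming an action that jumps to the goal. We determine the exponent of the sample complexity without that assumption, for every $m$. With $S$ states, $A$ actions, and a known bound $T\ge S$ on the hitting time of the optimal policy, the minimax sample complexity at constant accuracy is
$$2^{(S\log_2A-m)_+\,\pm\,\tilde O(\sqrt S)}.$$
To first order, each bit halves the number of samples, until the memory can hold one deterministic policy. The same threshold governs much shorter horizons. With $(1-\alpha)S\log_2A$ bits, $e^{\Omega(\min\{S,T\})}$ samples are necessary, while with $(1+\alpha)S\log_2A$ bits, quasi-polynomially many suffice. The main ingredient is an algorithm that reaches the goal of an unknown SSP, without resets, while storing one action per state and only $o(S)$ further bits.

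## 1 Introduction

In the Stochastic Shortest Path (SSP) problem, an agent must reach a goal state at the least expected cost. Regret minimization in this model is well understood (Cohen et al., 2021; Tarbouriech et al., 2021b), and so is learning with a generative model (Tarbouriech et al., 2021a; Chen et al., 2023). Appendix A discusses earlier work in more detail.

Much less is known about *best-policy identification* (BPI), where the learner sees only its own trajectories and must return an $\epsilon$-optimal policy. Chen et al. (2023) proved a lower bound of $\Omega(A^{\min\{\lfloor B_\star\rfloor,S-3\}}/\epsilon)$, where $B_\star$ is the largest optimal value. They recovered polynomial sample complexity by assuming a terminal action, which reaches the goal from any state at a fixed cost $J$. They gave no upper bound without it.

Their hard instance hides a combination lock behind a transition too rare to be seen during learning. The proof then uses the fact that a stationary policy needs exponential time to open an unfamiliar lock. A policy that remembers its mistakes opens it quickly. The difficulty therefore depends on a resource that the problem statement leaves implicit.

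> *Question 1: How much memory must the returned policy have for BPI to stop being exponentially hard?*

We show that the answer is $S\log_2A$ bits, with leading constant one. This is the space needed to write down one deterministic policy. Standard exploration methods also keep counts or values at every state, which exceeds this budget. We show that values at a vanishing fraction of the states are enough. Knowing the leading constant lets us address a finer question.

> *Question 2: Below the threshold, how many samples is one bit of memory worth?*

For $T\ge S$, we show that the number of samples times the number of memory states is $A^S$, up to a factor $2^{\tilde O(\sqrt S)}$. For policies without memory, we determine the sample complexity up to polynomial factors for every $T$. To our knowledge, these are the first upper bounds for BPI in SSP with no terminal or reset action. Table 1 collects the results.

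| Memory $m$ of the output | Lower bound | Upper bound |
|---|---|---|
| $0$ | $A^{\min\{S,T\}}$ | $A^{\min\{S,T\}}$ |
| any $m\le S\log A$, with $T\ge S$ | $A^S2^{-m}$ | $A^S2^{-m+\tilde O(\sqrt S)}$ |
| $(1-\alpha)S\log A$ | $e^{c_\alpha\min\{S,T\}}$ | $A^{\min\{S,T\}}$ |
| $(1+\alpha)S\log A+O(\iota^3/\alpha)$ | – | $2^{O(\iota^2/\alpha)}$ |
| $S\log(60AT)+O(\iota)$ | – | polynomial |

*Table 1: The coefficient of $1/\epsilon$ in the sample complexity, up to polynomial factors and terms. Here $\iota=\log(SAT)$. Each upper bound also contains a polynomial multiple of $1/\epsilon^2$.*

## 2 Preliminaries

An SSP instance has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, an initial state $s_{\rm init}$, and an absorbing cost-free goal $g\notin\mathcal S$. The costs $c(s,a)\in[0,1]$ are known, and the transition distributions $P_{s,a}$ are unknown.

We write $V^\pi(s)$ and $T^\pi(s)$ for the expected cost and the expected number of steps until $g$ is reached. The optimal proper policy $\pi^\star$ is stationary and deterministic, with value $V^\star$. Let $\mathfrak M$ be the class of instances with $\max_sT^{\pi^\star}(s)\le T$, where $T$ is known. For example, if costs are at least $c_{\min}$ and $B\ge B_\star$ is known, one can take $T=\lceil B/c_{\min}\rceil$.

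**Definition 1 ($m$-bit policy).** An $m$-bit policy consists of a set $\mathcal Z$ with $|\mathcal Z|\le2^m$, an initial element $z_0$, and kernels $\pi_t(a,z'\mid s,z)$ for $t\ge1$. At step $t$ it draws $(a_t,z_t)\sim\pi_t(\cdot\mid s_t,z_{t-1})$.

Only writable memory is counted. The kernels may depend on time and on all the data collected during learning. In particular, $0$-bit policies are the non-stationary Markov policies, the type returned by the algorithms of Chen et al. (2023).

**Learning objective.** The learner, whose own memory is unrestricted, plays episodes that start at $s_{\rm init}$ and end only at $g$. Each step counts as one sample.

**Definition 2 (Sample complexity).** Let $n^\star(m)$ be the least $n$ for which some learner has the following guarantee on every instance in $\mathfrak M$. With probability at least $1-\delta$, it stops within $n$ samples and returns an $m$-bit policy $\hat\pi$ with $V^{\hat\pi}(s_{\rm init})\le V^\star(s_{\rm init})+\epsilon$.

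**Definition 3 (Escape time).** The escape time of a policy is the supremum of its expected hitting time over all instances in $\mathfrak M$ and all starting states. Let $J(m)$ be the infimum of the escape times of $m$-bit policies.

**Other notation.** Throughout, $S,A,T\ge2$ are integers and $\epsilon,\delta\in(0,\frac12]$. We write $\log=\log_2$, $\iota=\log(SAT)$, $(x)_+=\max\{x,0\}$, and $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides powers of $\iota$, and $Pf$ is the mean of $f$ under $P$.

## 3 Lower Bounds with Bounded Memory

**Theorem 4.**

(a) With $N=\min\{S,T\}-1$, every $m\ge0$ satisfies
$$n^\star(m)\ge\frac{A^N2^{-m}-32N}{132\,\epsilon}.$$

(b) For every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ such that, if $\min\{S,T\}\ge C_\alpha$ and $m\le(1-\alpha)S\log A$, then $n^\star(m)\ge e^{c_\alpha\min\{S,T\}}/\epsilon$.

The proof is in Appendix B and uses only unit costs.

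**Dependency on $m$.** For $m=0$, part (a) extends the exponential bound of Chen et al. (2023) to time-dependent policies. It becomes vacuous once $m\ge T\log A$. Part (b) shows that when $T\ll S$, remembering one trajectory is far from enough. The policy needs room for an action at almost every state.

**Proof Sketch.** Behind a rare transition we place a lock with $N$ layers of $W$ states. Each state has a secret action leading to a random state of the next layer, and all other actions return to the first layer. The policy must eventually cross all the layers in one attempt, and it begins that attempt in one of $2^m$ memory states. A moment bound shows that, for most secrets, none of these memory states gives a good chance of crossing.

## 4 Algorithm for Reaching the Goal with Bounded Memory

We now construct policies with small escape time. Memory appears in the exponent of Theorem 4(a), so even one wasted bit per state would lose a factor $2^S$.

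The algorithm is given nonempty action sets $\mathcal A_s\subseteq\mathcal A$ and an integer $k\in[S]$. It stores a deterministic policy $\pi$ and a random set $R$ of $k$ *checkpoints*. Each checkpoint $r$ has an optimistic *label* $u(r)\in[0,1]$, and we set $u(g)=1$. Let
$$\ell=1\ \text{ if }k=S,\qquad \ell=\lceil (S/k)\ln(160ST)\rceil\ \text{ otherwise}.$$
The remaining parameters are
$$\eta=\frac1{20T},\quad G=\frac T\eta,\quad U=\frac{3S^2}\eta,\quad \kappa=\frac1{16SAU},\quad I=144S^2AU^2,$$
$$n_0=\lceil\eta^{-2}\ln(48SAI)\rceil,\quad q_0=\frac\eta{SGA^\ell},\quad M=\frac{2n_0SA}{\eta^2q_0}.$$

There are two subroutines. All activity ends when $g$ is reached.

- **Scout.** Draw $j$ uniformly from $\{0,\dots,G-1\}$ and make $j$ moves. The first time this call needs an action at a state $s$, draw it uniformly from $\mathcal A_s$ and store it in a table. Reuse it on later visits. Stop early if the table would exceed $\ell$ entries. Erase the table on return.
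- **Rollout$(s,a)$.** Play $a$ at the current state $s$, then follow $\pi$. After each transition, stop with *score* $0$ with probability $\eta$. Otherwise, if the new state $s'$ lies in $R\cup\{g\}$, stop with score $u(s')$.

Within a phase of the algorithm, a checkpoint is *frequent* if at least $\eta M/S$ rounds start there. We let $\hat Q(s,a)$ be the average score of the phase's first $n_0$ rollouts from $(s,a)$. It is undefined if there are fewer, and any test involving an undefined quantity fails.

> **Algorithm 1: Checkpoint Search**
>
> Draw a uniformly random $k$-subset $R\subseteq\mathcal S$. Set $u\equiv1$ and choose any $\pi(s)\in\mathcal A_s$. Call Scout until the current state is in $R$.
>
> For each of $I$ *phases*:
>
> 1. Draw $x\in\mathcal S$ and then $b\in\mathcal A_x$ uniformly. Select the label test with probability $\kappa$, and the switch test otherwise.
> 2. Play $M$ *rounds*. A round that starts at checkpoint $r$ has three parts.
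>    - With probability $\eta$, call Scout, let $s$ be the state reached, and draw $a\in\mathcal A_s$ uniformly. Otherwise let $(s,a)=(r,\pi(r))$.
>    - Call Rollout$(s,a)$.
>    - Call Scout until the current state is in $R$.
> 3. Apply the selected test.
>    - *Switch test:* if $\hat Q(x,b)\ge\hat Q(x,\pi(x))+3\eta$, set $\pi(x)\leftarrow b$.
>    - *Label test:* if $x$ is a frequent checkpoint and $\hat Q(x,\pi(x))\le u(x)+6\eta$, set $u(x)\leftarrow(u(x)-\eta)_+$.
>
> Only the statistics needed for the selected test are stored. After the last phase, act arbitrarily.

**Theorem 5.** Suppose some stationary deterministic policy $\pi^\circ$ with $\pi^\circ(s)\in\mathcal A_s$ has $\max_sT^{\pi^\circ}(s)\le T$. Then, from any state, with probability at least $1/4$, Algorithm 1 reaches $g$ within
$$L=12(IM+1)G^2A^\ell=(SAT)^{O(1)}A^{2\ell}$$
steps. It uses at most $\sum_s\log|\mathcal A_s|+k\log(60TS/k)+O(\ell\iota)$ bits.

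The proof is in Appendix C.

**Proof Sketch.** Between two checkpoints, $\pi^\circ$ rarely visits more than $\ell$ distinct states, so a scout can imitate it by guessing. Hence, whenever a checkpoint is frequent, every state that matters on the way to the next checkpoint is well sampled. If no switch test would pass, the label of that checkpoint can be lowered without losing optimism.

The algorithm has no room to check all switch tests at once. It cannot check them one after another either, since it may never return to the same region. We resolve this with two time scales. The selected test does not affect the trajectory, and label tests are much rarer than switch tests. Thus the chance of lowering a label too early is a small multiple of the chance of making a switch. A potential function bounds the total number of switches.

With less memory, we store actions at only some of the states and let the clock enumerate the actions at the others.

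**Corollary 6.** There is an absolute constant $C$ such that:

(a) $J(0)\le4T^2A^{\min\{S,T\}}$;

(b) $\log J(m)\le(S\log A-m)_++O(\sqrt{S\iota^3})$ for all $m\ge0$;

(c) $\log J(m)=O(\iota^2/\alpha)$ if $\alpha\in(0,1]$ and $m\ge(1+\alpha)S\log A+C\iota^3/\alpha$;

(d) $J(m)\le(SAT)^{O(1)}$ if $m\ge S\log(60AT)+C\iota$.

Part (d) keeps a label at every state, in the usual manner of optimistic value learning. Parts (b) and (c) rely on sparse checkpoints.

## 5 Algorithm for Best-Policy Identification

A policy with escape time $J$ can stand in for the terminal action of Chen et al. (2023). However, their sample complexity grows as $J^4$, which would multiply our exponent by four. We use a reduction that is linear in $J$.

Fix an $m$-bit policy $\beta$ with escape time at most $J=2J(m)$. Set
$$H=2T\lceil\log(20J/\epsilon)\rceil,\qquad \zeta=\min\Big\{\frac{\epsilon^2}{16H^2},\frac\epsilon{20J}\Big\}.$$
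Let $K$ be the least positive integer with $K\zeta\ge108H^4SA\gamma(1+\ln K)$, where $\gamma=(S+1)\ln(KH+1)+\ln(3SAKH/\delta)$.

> **Algorithm 2: BPI with an Escape Policy**
>
> For episodes $i=1,\dots,K$:
>
> 1. Let $N_i$ and $\hat P_i$ be the counts and the empirical model of the transitions recorded so far, with arbitrary rows for unseen pairs. Let $b_i(s,a)=\min\{1,\gamma/N_i(s,a)\}$ and $b_i(g,\cdot)=0$.
> 2. Find the $H$-step Markov policy $\pi_i$ maximizing $\hat B_i(\pi)=\mathbb E^\pi_{\hat P_i}\big[\frac1H\sum_{h=1}^Hb_i(s_h,a_h)\big]$. Play it for $H$ steps and record the transitions.
> 3. Finish the episode using Algorithm 1 with $k=S$ and $\mathcal A_s=\mathcal A$, restarting it every $L$ steps.
>
> Let $i^\star$ minimize $\hat B_i(\pi_i)$. In the model $\hat P_{i^\star}$, compute an optimal $H$-step policy $\bar\pi$ for the terminal cost $2J\cdot\mathbb I\{s\ne g\}$.
>
> **Output:** the policy that follows $\bar\pi$ for $H$ steps and then starts $\beta$.

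The output is a proper $m$-bit policy, since the clock triggers the change to $\beta$.

**Theorem 7.** For every $m\ge0$, Algorithm 2 achieves
$$n^\star(m)\le\mathrm{poly}\Big(S,A,T,\log\frac1{\epsilon\delta}\Big)\cdot\Big(\frac1{\epsilon^2}+\frac{J(m)}\epsilon\Big).$$

Together with Theorem 4 and Corollary 6, this gives Table 1 and our main result. Both proofs are in Appendix D.

**Theorem 8.** Fix $\epsilon,\delta\in(0,\frac12]$ and $\alpha\in(0,1)$.

(a) If $T\ge S$, then for every $m\ge0$,
$$\log(1+n^\star(m))=(S\log A-m)_+\pm O\big(\sqrt{S\iota^3}\big).$$

(b) Let $S\to\infty$ with $A,T\le S^{O(1)}$ and $T\ge\log^3S$. Then
$$n^\star\big((1-\alpha)S\log A\big)\ge e^{\Omega(\min\{S,T\})},\qquad n^\star\big((1+\alpha)S\log A\big)\le e^{O(\log^2S)}.$$

## 6 Conclusion

The exponential hardness of BPI in SSP is governed by the memory of the returned policy. It disappears when that memory can hold one deterministic policy. For $T\ge S$, bits of memory and doublings of the sample size are interchangeable, to first order, up to that point.

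Several questions remain open:

- Just above the threshold, our bound is quasi-polynomial. We obtain a polynomial bound only with $O(S\log T)$ additional bits.
- For $T\ll S$ and intermediate $m$, we locate the threshold but not the exact exponent.
- Below the threshold, our policies use the clock. We do not know the trade-off for time-homogeneous controllers.

We have also made no attempt to optimize polynomial factors.

## Appendix A. Related Work

The closest work is Chen et al. (2023). From it we take the lock behind a rare transition and the finite-horizon reduction with a terminal cost. With unlimited memory, an SSP regret minimizer run for one episode is a natural escape policy. Our contribution concerns how little memory suffices, and what happens with less.

Model-free algorithms store on the order of $SA$ numbers. This is true online (Strehl et al., 2006; Chen et al., 2021) and in recent work with a generative model (Chen et al., 2026; Zurek and Chen, 2026). Monotone optimistic labels go back to real-time search (Korf, 1990; Koenig and Simmons, 1993), and batched update tests to Strehl et al. (2006). Comparing an incumbent action with one challenger is standard in streaming bandits (Assadi and Wang, 2020).

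For deterministic directed graphs with $n$ anonymous nodes and out-degree $d$, Fraigniaud and Ilcinkas (2004) showed that a robot needs $\Omega(n\log d)$ bits to explore. They also showed that $O(\log d)$ bits stored at each node suffice. The order of our threshold thus has a deterministic precedent. Our results cover stochastic transitions and give the leading constant and the trade-off.

Random checkpoints are the hitting-set idea of Ullman and Yannakakis (1991). Barnes et al. (1998) save space in directed connectivity by storing a sparse set of vertices and searching between them. Both have random access to a known graph. The moment argument in Appendix B is a form of the multi-instance method for algorithms with advice (see Chung et al., 2020). The $1/N$ bonus in Algorithm 2 is from Ménard et al. (2021).

## Appendix B. Omitted Details in Section 3

Fix positive integers $N\le T-1$ and $W$ with $NW\le S-1$. For a *key* $\theta\in\mathcal A^{[N]\times[W]}$, define a unit-cost instance as follows.

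- The lock has states $(i,w)\in[N]\times[W]$, where $i$ is the layer.
- At $(i,w)$, action $\theta_{i,w}$ leads to a uniform state of layer $i+1$, or to $g$ if $i=N$. Every other action leads to a uniform state of layer $1$.
- At $s_{\rm init}$, every action leads to a uniform state of layer $1$ with probability $p$, and to $g$ otherwise.
- All remaining states lead to $g$.

The instance belongs to $\mathfrak M$, and $V^\star(s_{\rm init})=1+pN$.

**Lemma 9.** Let $j\ge1$, and let $Z$ be the number of distinct values among $j$ independent uniform draws from $[W]$. Put $x=\big(2^m(\mathbb EA^{-Z})^N\big)^{1/j}$. Then $n^\star(m)\ge(1/x-32N)/(132\epsilon)$.

*Proof.* We may assume $1/x>32N$. Take $p=33\epsilon x<1$ and let $\theta$ be uniform. Fix an $m$-bit policy, condition on its entering the lock, and let $\tau$ be the number of steps it spends there.

The event $\tau=t$ requires $N$ consecutive correct moves, starting from layer $1$ at a time determined by $t$. Each arrival in layer $1$ is at a uniform position, independent of the memory. Hence $\Pr_\theta(\tau=t)\le\max_zx_z(\theta)$, where $x_z(\theta)$ is the probability of $N$ correct moves starting at that time from a uniform position with memory $z$.

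Now feed the policy the states $(1,w_1),\dots,(N,w_N)$, with independent uniform $w_i$, starting from that time and memory $z$. Let $a_1,\dots,a_N$ be its actions. The law of $(w,a)$ does not depend on $\theta$, and
$$x_z(\theta)=\Pr(a_i=\theta_{i,w_i}\text{ for all }i).$$
Take $j$ independent copies of $(w,a)$, and let $Z_i$ be the number of distinct positions they use in layer $i$. A uniform key agrees with all the copies with probability at most $A^{-\sum_iZ_i}$. The $Z_i$ are independent copies of $Z$, so $\mathbb E_\theta x_z^j\le(\mathbb EA^{-Z})^N$. By Jensen's inequality,
$$\mathbb E_\theta\Pr\nolimits_\theta(\tau=t)\le\Big(\sum_z\mathbb E_\theta x_z^j\Big)^{1/j}\le x.$$

It follows that $\mathbb E_\theta\Pr_\theta(\tau\le\frac1{8x})\le\frac18$. By Markov's inequality, at least $3/4$ of the keys have $\Pr_\theta(\tau\le\frac1{8x})\le\frac12$. For these keys, the mean of $\tau$ is at least $\frac1{16x}\ge N+\frac1{32x}$. The policy is then suboptimal by at least $\frac p{32x}>\epsilon$.

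Consider a learner with budget $n\le\frac1{4p}=\frac1{132\epsilon x}$. With probability at least $3/4$, the first $n$ transitions from $s_{\rm init}$ all lead to $g$. Given this event, its behavior during $n$ samples, including any output, is independent of $\theta$. Its failure probability averaged over keys is therefore at least $9/16>\delta$. ∎

**Proof of Theorem 4.** For (a), take $W=j=1$, so that $x=2^mA^{-N}$.

For (b), assume $\alpha S\ge2$. Take $N=\min\{T-1,\lfloor\alpha S/2\rfloor\}$ and $W=\lfloor(S-1)/N\rfloor$. Then $NW\ge S-N\ge(1-\frac\alpha2)S$, so $2^m\le A^{(1-\alpha/2)NW}$.

Let $q=\lceil\ln(6A/\alpha)\rceil$ and $j=qW$. Expanding over sets of unused positions gives
$$\mathbb EA^{W-Z}=\sum_{D\subseteq[W]}(A-1)^{|D|}\Big(1-\frac{|D|}W\Big)^{j}\le(1+Ae^{-q})^W\le e^{\alpha W/6}\le A^{\alpha W/4}.$$
Hence $x\le A^{-\alpha N/(4q)}$. Moreover, $N\ge\frac\alpha4\min\{S,T\}$ and $\frac{\ln A}q\ge\frac{\ln2}{1+\ln(12/\alpha)}$. Thus $1/x$ is exponential in $\min\{S,T\}$, at a rate bounded below in terms of $\alpha$ alone. Lemma 9 gives the claim for $C_\alpha$ large enough. ∎

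## Appendix C. Omitted Details in Section 4

### C.1 Checkpoints and scouts

For a trajectory $s_0,s_1,\dots$ of $\pi^\circ$, let $\sigma=\min\{t\ge1:s_t\in R\cup\{g\}\}$. Call $R$ *dense* if, for every starting state $s_0\in\mathcal S$,
$$\Pr\big(|\{s_0,\dots,s_{\sigma-1}\}|>\ell\big)\le\eta.$$

**Lemma 10.** The set $R$ is dense with probability at least $7/8$.

*Proof.* If $k=S$, then $\sigma=1$ and the claim is immediate. Otherwise, fix $s_0$ and draw the trajectory independently of $R$. The displayed event requires the first $\ell$ distinct states of $\mathcal S\setminus\{s_0\}$ on the trajectory to exist and to avoid $R$. This has probability at most $(1-k/S)^\ell\le\eta/(8S)$. Apply Markov's inequality over $R$ and a union bound over $s_0$. ∎

From now on, fix a dense $R$. Let $q_s(y)$ be the probability that Scout, started at $s$, ends at $y$. Define $\mathcal N(s)=\{y\in\mathcal S:q_s(y)\ge q_0\}$. Note that $s\in\mathcal N(s)$, because $q_s(s)\ge1/G$.

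**Lemma 11.** For every $s\in\mathcal S$:

(i) Scout started at $s$ ends in $R\cup\{g\}$ with probability at least $1/(2GA^\ell)$;

(ii) $\pi^\circ$ started at $s$ leaves $\mathcal N(s)$ strictly before time $\sigma$ with probability at most $3\eta$.

*Proof.* Under $\pi^\circ$, let $\mathcal G$ be the event that $\sigma<G$ and $|\{s_0,\dots,s_{\sigma-1}\}|\le\ell$. Since $\mathbb E\sigma\le T$ and $R$ is dense, $\Pr(\mathcal G)\ge1-2\eta$.

Consider a path of $t<G$ moves, made from at most $\ell$ distinct states of $\mathcal S$. The probability that Scout draws $j=t$ and follows this path is at least $1/(GA^\ell)$ times the probability of the path under $\pi^\circ$. Summing over paths that end at $y$ gives
$$\Pr\big(\mathcal G,\ y\in\{s_0,\dots,s_\sigma\}\big)\le GA^\ell q_s(y).$$
Summing over $y\in R\cup\{g\}$ proves (i). Summing over $y\in\mathcal S\setminus\mathcal N(s)$ bounds the probability in (ii) by $2\eta+SGA^\ell q_0=3\eta$. ∎

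By (i), the expected length of a round is at most $G+1/\eta+2G^2A^\ell\le3G^2A^\ell$.

### C.2 Analysis of one phase

During a phase, $\pi$ and $u$ are fixed. Let $Q(s,a)$ be the expected score of Rollout$(s,a)$, and put $Y(s)=Q(s,\pi(s))$. Then
$$Q(s,a)=(1-\eta)P_{s,a}\bar u,\qquad\text{where }\bar u=u\text{ on }R\cup\{g\}\text{ and }\bar u=Y\text{ elsewhere}.\tag{1}$$

Let round $i$ start at $r_i$ and end at $r_{i+1}\in R\cup\{g\}$. Call the phase *good* if the following three conditions hold.

- **(E1)** $|\hat Q(s,a)-Q(s,a)|\le\eta$ whenever $\hat Q(s,a)$ is defined.
- **(E2)** $\hat Q(s,a)$ is defined for every frequent $r$, every $s\in\mathcal N(r)$, and every $a\in\mathcal A_s$.
- **(E3)** $\sum_i\big(Y(r_i)-u(r_{i+1})\big)\le2\eta M$, where the sum is over the rounds played.

These conditions concern all pairs, whether or not the algorithm stores their statistics.

**Lemma 12.** Given the past, a phase is good with probability at least $1-\frac1{8I}$.

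*Proof.* The successive rollouts from a fixed pair can be read from an i.i.d. list drawn in advance. By Hoeffding's inequality, (E1) fails with probability at most $2SAe^{-2n_0\eta^2}$.

The successive rounds from a fixed $r$ can likewise be read from an i.i.d. list. If $s\in\mathcal N(r)$, each contains a rollout from $(s,a)$ with probability at least $\eta q_0/A$. The first $\eta M/S$ rounds of the list thus contain at least $2n_0$ such rollouts in expectation. By Chernoff's bound, (E2) fails with probability at most $S^2Ae^{-n_0/4}$.

The label $u(r_{i+1})$ is always at least the score of round $i$. Its conditional mean is therefore at least $(1-\eta)Y(r_i)\ge Y(r_i)-\eta$. By the Azuma–Hoeffding inequality, (E3) fails with probability at most $e^{-2\eta^2M}$.

Each of these three bounds is at most $1/(24I)$. ∎

Define $v(s)=1-T^{\pi^\circ}(s)/T\in[0,1]$, so that $v(g)=1$. For every $s\in\mathcal S$,
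$$P_{s,\pi^\circ(s)}v=v(s)+20\eta.\tag{2}$$
Call a label update at $r$ *safe* if $u(r)-\eta\ge v(r)$ before the update.

**Lemma 13.** In a good phase that does not reach $g$:

(i) the label test would pass at some checkpoint;

(ii) if $u\ge v$ on $R$ and no switch test would pass, then every label test that would pass gives a safe update.

*Proof.* (i) By (E3) and telescoping,
$$\sum_{i=1}^M\big(Y(r_i)-u(r_i)\big)\le2\eta M+1\le3\eta M.$$
At most $\eta M$ rounds start at infrequent checkpoints, and each contributes at least $-1$. If every frequent $r$ had $Y(r)>u(r)+5\eta$, the sum would exceed $5\eta(1-\eta)M-\eta M\ge3\eta M$. So some frequent $r$ has $Y(r)\le u(r)+5\eta$. Its label test passes by (E1) and (E2).

(ii) Suppose the label test would pass at $r$. Then $r$ is frequent and $Y(r)\le u(r)+7\eta$. For $s\in\mathcal N(r)$, both estimates in the switch test for $(s,\pi^\circ(s))$ are defined, and that test fails. By (E1) and (1),
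$$Y(s)\ge Q(s,\pi^\circ(s))-5\eta\ge P_{s,\pi^\circ(s)}\bar u-6\eta.\tag{3}$$

Run $\pi^\circ$ from $r$. Let $\rho$ be the first $t\ge1$ with $s_t\in R\cup\{g\}$ or $s_t\notin\mathcal N(r)$. Then $1\le\mathbb E\rho\le T$, and $\bar u(s_t)=Y(s_t)$ for $1\le t<\rho$. Optional stopping applied to (3) and (2) gives
$$Y(r)\ge\mathbb E\bar u(s_\rho)-6\eta\,\mathbb E\rho,\qquad\mathbb Ev(s_\rho)=v(r)+20\eta\,\mathbb E\rho.$$
Since $u\ge v$ on $R\cup\{g\}$, we have $\bar u(s_\rho)\ge v(s_\rho)-\mathbb I\{\rho<\sigma\}$. Lemma 11(ii) now yields
$$Y(r)\ge v(r)+14\eta\,\mathbb E\rho-3\eta\ge v(r)+11\eta.$$
Hence $u(r)\ge v(r)+4\eta$. ∎

### C.3 Proof of Theorem 5

Call a phase *active* if it and all earlier phases are good and do not reach $g$, and all earlier label updates were safe. During an active phase, $u\ge v$ on $R$.

**Counting updates.** There are at most $S/\eta$ safe label updates. Consider the potential $\Phi=\sum_sY(s)\in[0,S]$. A label update lowers each score by at most $\eta$, so it lowers $\Phi$ by at most $S\eta$.

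A switch after a good phase satisfies $Q(x,b)\ge Y(x)+\eta$. By (1), $Y$ is the fixed point of a monotone contraction determined by $(\pi,u)$. The contraction of the new policy maps the old $Y$ to at least $Y+\eta\mathbb I_{\{x\}}$. Iterating it shows that $\Phi$ rises by at least $\eta$.

Active phases therefore produce at most $(S+S^2)/\eta$ switches. In total, they produce at most $U$ switches and safe label updates.

**Counting phases.** The rounds of a phase do not depend on its test, so we may reveal the test after the rounds. At that moment we know whether the phase is active and which tests would pass. Say that an active phase has *type 1* if some switch test would pass, and *type 2* otherwise.

A type 1 phase produces a switch with probability at least $1/(2SA)$. The expected number of such phases is thus at most $2SAU$. By Lemma 13, a type 2 phase produces a safe label update with probability at least $\kappa/S$. The expected number of these is at most $SU/\kappa=16S^2AU^2$. By Markov's inequality, all $I$ phases are active with probability at most $18S^2AU^2/I=1/8$.

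By Lemma 13(ii), a type 2 phase never produces an unsafe update. A type 1 phase does so with probability at most $\kappa$. Hence the probability that some active phase ends with an unsafe update is at most $2SAU\kappa=1/8$.

**Success probability.** If the algorithm does not reach $g$ within its $I$ phases, one of four events occurs:

- $R$ is not dense;
- some phase is not good;
- an active phase ends with an unsafe update;
- all phases are active.

The first has probability at most $1/8$, and so does each of the others given a dense $R$. Given a dense $R$, the expected number of steps is at most $3(IM+1)G^2A^\ell=L/4$. More than $L$ steps are therefore needed with probability at most $1/4$. The success probability is at least $1-\frac48-\frac14=\frac14$.

**Memory.** The policy $\pi$ takes $\prod_s|\mathcal A_s|$ values. Labels are multiples of $\eta$, so $(R,u)$ takes at most $\binom Sk(20T+1)^k\le(60TS/k)^k$ values. The scout's table takes at most $(SA+1)^\ell$ values.

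The remaining variables are the test, the program position, the phase, round and scout counters, the number of rounds started at $x$, and two sample counts with their score sums. Each takes at most $(SAT)^{O(1)}A^\ell$ values. Between two steps, the algorithm performs an almost surely finite random computation on these variables and the current state. This defines a kernel as in Definition 1. ∎

### C.4 Proof of Corollary 6

(a) Cycle through all $A^S$ stationary deterministic policies, playing each for $2T$ steps. The turn of $\pi^\star$ succeeds with probability at least $1/2$, so the escape time is at most $4TA^S$.

Alternatively, act uniformly at random. By Markov's inequality, $\pi^\star$ reaches $g$ within $T$ steps with probability at least $1/(T+1)$. The uniform policy does so with probability at least $A^{-T}/(T+1)$, so its escape time is at most $T(T+1)A^T$.

For the other parts, fix $j\in\{0,\dots,S\}$ states and let $\mathcal A_s=\mathcal A$ on them. Divide time into slots of $L$ steps. The slots cycle through the $A^{S-j}$ assignments of a single allowed action to each remaining state. In each slot, run Algorithm 1 afresh. The assignment depends only on the time, so it uses no memory. Once per cycle it agrees with $\pi^\star$, and Theorem 5 applies. Thus
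$$J(j\log A+w)\le4A^{S-j}L,\qquad w=k\log(60TS/k)+O(\ell\iota).\tag{4}$$

(b) Take $k=\min\{S,\lceil\sqrt{S\iota}\rceil\}$. Then $k,\ell=O(\sqrt{S\iota})$, so both $w$ and $\log L$ are $O(\sqrt{S\iota^3})$. If $m<w$, use (a). Otherwise use (4) with $j=\min\{S,\lfloor(m-w)/\log A\rfloor\}$, for which
$$(S-j)\log A\le(S\log A-m)_++w+\log A.$$

(c) Take $j=S$ and $k=\min\{S,\lceil\alpha S\log A/\log(60TS)\rceil\}$. Then $\ell\log A=O(\iota^2/\alpha)$ and $w\le\alpha S\log A+O(\iota^3/\alpha)$.

(d) Take $j=k=S$, so that $\ell=1$. ∎

## Appendix D. Omitted Details in Section 5

Let $d(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. For an $H$-step Markov policy $\pi$, let $d_i(\pi)$ be the distance between its trajectory laws under $P$ and $\hat P_i$. Define $B_i(\pi)$ like $\hat B_i(\pi)$, but under $P$.

**Lemma 14.** With probability at least $1-2\delta/3$, we have $d_{i^\star}(\pi)^2\le\zeta$ for all $\pi$.

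*Proof.* Apply Lemma 16 with a union bound over pairs and over sample sizes up to $KH$. Together with Lemma 15, this shows that with probability at least $1-\delta/3$,
$$d\big(P_{s,a},(\hat P_i)_{s,a}\big)^2\le2b_i(s,a)\quad\text{for all }i,s,a.$$

Suppose this holds. Let $\mu_h$ be the trajectory law that uses $P$ for the first $h$ transitions and $\hat P_i$ afterwards. The laws $\mu_h$ and $\mu_{h-1}$ differ in a single kernel, so $d(\mu_h,\mu_{h-1})^2\le2\,\mathbb E_P^\pi b_i(s_h,a_h)$. The triangle and Cauchy–Schwarz inequalities give the first bound below, and exchanging the two models gives the second:
$$d_i(\pi)^2\le2H^2B_i(\pi),\qquad d_i(\pi)^2\le2H^2\hat B_i(\pi).$$
By Lemma 15, $\hat B_i(\pi)^{1/2}\le B_i(\pi)^{1/2}+d_i(\pi)$, so $\hat B_i(\pi)\le9H^2B_i(\pi)$. By the choice of $\pi_i$ and $i^\star$, every $\pi$ satisfies
$$d_{i^\star}(\pi)^2\le2H^2\min_i\hat B_i(\pi_i)\le\frac{18H^4}K\sum_{i=1}^KB_i(\pi_i).\tag{5}$$

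Let $X_i\in[0,1]$ be the realized value of $\frac1H\sum_hb_i(s_h,a_h)$ in episode $i$. In the $j$-th episode in which a pair is recorded, that pair contributes at most $\min\{1,\gamma/(j-1)\}$. Hence $\sum_iX_i\le2SA\gamma(1+\ln K)$.

The conditional mean of $X_i$ is $B_i(\pi_i)$, and $e^{-y}\le1-y/2$ on $[0,1]$. So $\exp\sum_i\big(B_i(\pi_i)/2-X_i\big)$ has expectation at most $1$. With probability at least $1-\delta/3$,
$$\sum_iB_i(\pi_i)\le2\sum_iX_i+2\ln(3/\delta)\le6SA\gamma(1+\ln K).$$
Substitute this into (5) and use the definition of $K$. ∎

**Proof of Theorem 7.** Let $C(\pi)$ be the expected cost of the first $H$ steps, and let $F(\pi)$ be the probability of not reaching $g$ in these steps. Let $\hat C$ and $\hat F$ be the same quantities under $\hat P_{i^\star}$. On the event of Lemma 14, Lemma 15 gives, for all $\pi$,
$$|C-\hat C|\le H\sqrt\zeta\le\epsilon/4,\qquad F\le2\hat F+2\zeta,\qquad\hat F\le2F+2\zeta.$$
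Markov's inequality, applied to blocks of $2T$ steps, gives $F(\pi^\star)\le2^{-H/(2T)}\le\epsilon/(20J)$. Hence $\hat F(\pi^\star)\le\epsilon/(5J)$. Since costs are at most one, the output $\hat\pi$ satisfies
$$\begin{aligned}
V^{\hat\pi}(s_{\rm init})&\le C(\bar\pi)+JF(\bar\pi)\\
&\le\hat C(\bar\pi)+2J\hat F(\bar\pi)+0.35\epsilon\\
&\le\hat C(\pi^\star)+2J\hat F(\pi^\star)+0.35\epsilon\\
&\le V^\star(s_{\rm init})+\epsilon.
\end{aligned}$$

By Theorem 5, with probability at least $1-\delta/3$, every episode finishes within $\lceil4\ln(3K/\delta)\rceil$ runs of Algorithm 1. Each run has $(SAT)^{O(1)}$ steps. Finally, Corollary 6(a) gives $\log J\le S\log A+O(\iota)$. Thus $H$, $\ln K$ and $K\zeta$ are polynomial in $S$, $A$, $T$ and $\log\frac1{\epsilon\delta}$, which proves the bound. ∎

**Proof of Theorem 8.** The upper bound in (a) follows from Theorem 7 and Corollary 6(b). For the lower bound, if $A^{S-1}2^{-m}\ge64S$, then Theorem 4(a) gives $n^\star(m)\ge A^{S-1}2^{-m}/132$. Otherwise $(S\log A-m)_+=O(\iota)$, and the claim is trivial.

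Part (b) follows from Theorem 4(b), Theorem 7, and Corollary 6(c) applied with $\alpha/2$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 15.** Let $p,q$ be distributions on a finite set, and let $f$ take values in $[0,1]$. Then
$$d(p,q)^2\le\min\{2,\mathrm{KL}(p\|q)\},\qquad|pf-qf|\le d(p,q),\qquad\big|\sqrt{pf}-\sqrt{qf}\big|\le d(p,q).$$

*Proof.* We have $d^2=2-2\sum\sqrt{pq}$. The first claim follows from $\ln y\le y-1$ with $y=\sqrt{q/p}$. The second follows from $|pf-qf|\le\frac12\|p-q\|_1\le\frac12d\,\|\sqrt p+\sqrt q\|_2\le d$. The third is the triangle inequality for the $\ell_2$ seminorm with weights $f$. ∎

**Lemma 16** (Cover and Thomas, 2006, Theorem 11.2.1). Let $\hat p$ be the empirical distribution of $n$ i.i.d. draws from a distribution $p$ on a set of size $D$. Then, for every $y>0$,
$$\Pr\big(\mathrm{KL}(\hat p\|p)>y\big)\le(n+1)^De^{-ny}.$$
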